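# How Deep Must a Network with Angular Constraints Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular constraints require the weight directions within each hidden layer to have pairwise absolute cosine at most $\tau<1$. They reduce the approximation power of a single layer, and we ask how much depth is needed to recover it. We answer this for fully connected networks with biases and ReLU, tanh or sigmoid activation, on the unit ball of $\mathbb R^d$, $d\ge2$. These networks are universal in the uniform norm if and only if $\tau\ge1/d$. In that range, the least depth that approximates all 1-Lipschitz functions to accuracy $\varepsilon\le1/16$ is

$$T+\Big(\log^*\varepsilon^{-d}-\log^*\tfrac{d}{1-\tau}\Big)_+$$

up to an absolute additive constant. Here $\log^*$ is the iterated logarithm, and $T$ is a line-packing quantity with $T\sim1/(d\tau^2)$ when $1/d\ll\tau\ll1/\sqrt d$. The formula remains valid when all weight vectors must have norm at most one. We also determine the depth overhead for simulating unconstrained networks of width at least $d^{25}$.

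## 1. Introduction

Neural networks often contain many units that learn similar features. One way to discourage this is to keep their weight vectors far apart in angle. Xie et al. (2017) formalize the idea with *angular constraints* (ACs): in every hidden layer, any two weight directions have absolute cosine at most $\tau$. They train deep networks under ACs and prove upper bounds on the estimation and approximation errors for one hidden layer.

For several layers, they suggest cascading the one-layer analysis. However, ACs couple consecutive layers. The weight vectors of a layer live in a space whose dimension is the width of the previous layer, and this space holds only finitely many separated directions. Each width therefore limits the next, and a network of fixed depth has bounded size. This raises a question that we have not found in the literature: *can depth compensate for angular constraints, and how many layers does it take?*

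We show that, up to a constant number of layers, the limit on the growth of width is the whole cost. This growth has two stages. First the reciprocal of the width falls by about $\tau^2$ per layer. Then the width grows as a tower of exponentials.

For fully connected networks with biases and any of the three activations above, we obtain the following.

- Uniform universal approximation has the exact threshold $\tau=1/d$.
- For $\tau\ge 1/d$, we determine the depth needed for Lipschitz targets up to an absolute additive constant, simultaneously in $d$, $\tau$ and $\varepsilon\le1/16$.
- We find the asymptotic length of the first stage as $d\tau^2\to0$, including the window where $\tau$ is of order $1/d$.
- For $\tau\ge1/d$, any unconstrained network of width $m\ge d$ can be simulated with $O(\tau^{-2}\ln m)$ extra units per layer and an additive depth overhead. For $m\ge d^{25}$, no overhead smaller by more than a constant works for all such networks.

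Section 2 discusses earlier work and Section 3 sets up the model and construction. Section 4 states the theorems and Section 5 concludes. The remaining proofs are in the supplement.

## 2. Related Works

The closest works are Xie, Deng & Xing (2015) and Xie et al. (2017). The former bounds the estimation error of multilayer networks with separated units. Both derive approximation upper bounds from the theorem of Barron (1993). Murdock et al. (2021) use lower bounds on coherence to compare architectures. We know of no earlier universality criterion or depth lower bound for networks with ACs in every layer.

Other restrictions on deep networks are better understood. Hanin & Sellke (2017), Nguyen et al. (2018) and Johnson (2019) give topological obstructions for networks no wider than their input. Our argument for $\tau<1/d$ is of this kind. Kidger & Lyons (2020) pass information through a locally linear part of the activation, a device that we borrow. Vardi et al. (2022) simulate wide networks by narrow ones. Ren & Lim (2026) prove $L^p$ universality for residual networks with weights in Stiefel and other manifolds, with depth $O(\varepsilon^{-d})$ for $L^1$ approximation of targets of bounded variation. In these works the width is prescribed, whereas here the constraint determines how it can evolve. Our lower bounds use VC dimension, as in Yarotsky (2017).

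On the geometric side, we use the bound of Welch (1974) and the polynomial construction of DeVore (2007). Bukh & Cox (2020) study $n+k$ nearly orthogonal vectors in $\mathbb R^n$ for fixed $k$, and identify the scale $\sqrt k/n$. The constants $c_k$ below belong to their problem, and we use the same kind of Gram-matrix blow-up. Our auxiliary frames combine the net construction of Wocjan & Beth (2005) with the quadratic-character matrix of Paley (1933). We use these packing estimates as tools and claim no novelty for them.

## 3. Methods

### 3.1. Deep Networks with Angular Constraints

Throughout, $d\ge2$, $0\le\tau<1$, $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and $h$ is the ReLU, tanh or sigmoid. Constants in $O(\cdot)$ are absolute unless stated otherwise. The *coherence* of a list of unit vectors is the largest absolute inner product between two of its members.

An angle-constrained neural network (AC-NN) with $L$ hidden layers computes

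$$z_0=x,\qquad z_l=h(W_lz_{l-1}+b_l),\qquad f(x)=\alpha\cdot z_L+\alpha_0 .$$

The rows of each $W_l$ have the form $\rho_j\widetilde w_j$, where $\rho_j\ge0$ and the unit vectors $\widetilde w_j$ have coherence at most $\tau$. This is the feasible set in Eq. (3) of Xie et al. (2017), so a unit with zero gain still occupies a direction. We allow free biases, which their one-layer analysis omits.

Let $\mathcal F_L$ be the set of AC-NNs with at most $L$ hidden layers and any feasible widths. An AC-NN is *bounded* if all $\rho_j\le1$ and $\|\alpha\|_2\le1$.

Let $N(n)$ be the largest number of unit vectors in $\mathbb R^n$ with coherence at most $\tau$. Define

$$n_0=d,\qquad n_{l+1}=N(n_l),\qquad H(M)=\min\{l:n_l\ge M\}.$$

Since $N$ is increasing, layer $l$ of any AC-NN has at most $n_l$ units.

### 3.2. Construction

We use two operations. The first satisfies the constraints in directions along which the input to a layer does not vary.

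**Lemma 1 (steering).** *Let $E\subseteq\mathbb R^n$ be a subspace, and let $u_1,\dots,u_p\in E^\perp$ be unit vectors with coherence at most $\mu<\tau$. Let $R>0$, and let $a_1,\dots,a_p\in E$ have norms at most $R\sqrt{(\tau-\mu)/(1-\mu)}$. Then there are vectors $w_j$ of norm $R$, satisfying the ACs, whose projections onto $E$ are the $a_j$.*

*Proof.* Write $\|a_j\|=R\sin\phi_j$ with $\phi_j\in[0,\pi/2]$, and put $w_j=a_j+R\cos\phi_j\,u_j$. For $i\ne j$,

$$|w_i\cdot w_j|/R^2\le\sin\phi_i\sin\phi_j+\mu\cos\phi_i\cos\phi_j\le(1-\mu)\sin\phi_i\sin\phi_j+\mu\le\tau.\qquad\square$$

The second operation creates such directions, by widening as fast as possible while preserving the input. Each activation is 1-Lipschitz and satisfies

$$|h(t_0+t)-h(t_0)-\beta t|\le t^2\qquad(t\in\mathbb R),\tag{1}$$

where $(t_0,\beta)$ is $(1,1)$ for the ReLU, $(0,1)$ for tanh and $(0,\frac14)$ for the sigmoid.

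**Lemma 2 (widening).** *Let $\tau\ge1/d$, let $n>d$ be an integer, and put $\Gamma=n^{4dH(n)}$. There is $A\in\mathbb R^{n\times d}$ with $\sigma_{\min}(A)\ge1/\Gamma$ and the following property. For each $0<\eta\le1/\Gamma$, some stack of $H(n)$ AC layers, with widths at most $n$ and row norms at most one, has output $z(x)$ satisfying*

$$\|z(x)-h(t_0)\mathbf 1-\eta Ax\|_2\le\eta^2\Gamma\qquad(x\in\mathbb B).$$

*For the ReLU, the left side is zero.*

### 3.3. Case Study

The TIMIT network of Xie et al. (2017) has four hidden layers of 1024 units and performs best at $\tau=0.75$. The vectors in $\{\pm1\}^{12}$ with an even number of minus signs span 1024 lines of coherence $2/3$.

Make 12 units in each layer constant, using zero gains in the first layer and $a_j=0$ afterwards. By Lemma 1, the other 1012 units of layers 2–4 can then have arbitrary weights on the remaining 1012 units below them. The largest row norm only doubles. Beyond the first layer, the constraint therefore costs at most 12 units per layer and a factor of two in norm.

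## 4. Analysis

Let $\mathcal G$ be the set of 1-Lipschitz functions on $\mathbb B$. We consider three versions of the required depth.

- $D(\varepsilon)$ is the least $L$ such that each $g\in\mathcal G$ is within uniform distance $\varepsilon$ of some $f\in\mathcal F_L$.
- $D_b(\varepsilon)$ is defined in the same way with bounded networks.
- $D_2(\varepsilon)$ is the least $L$ such that, for each $g\in\mathcal G$ and each probability measure $P$ on $\mathbb B$, some $f\in\mathcal F_L$ has $\|f-g\|_{L^2(P)}\le\varepsilon$.

Clearly $D_2\le D\le D_b$.

### 4.1. The Threshold

**Theorem 1.** *The union $\bigcup_L\mathcal F_L$ is dense in $C(\mathbb B)$ if and only if $\tau\ge1/d$. If $\tau<1/d$, every AC-NN has uniform error at least $1/2$ on the target $\|x\|_2$. In that case also $D_2(\varepsilon)\ge c\,d^{-2}\varepsilon^{-d/8}$ for $0<\varepsilon\le1/16$, where $c>0$ is absolute.*

At $\tau=1/d$, the first layer can hold the $d+1$ directions of a regular simplex. The extra unit allows every later layer to grow as well.

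### 4.2. The Optimal Depth

Let $\log^*M$ be the number of natural logarithms needed to bring $M$ to at most 1. For $\tau\ge1/d$, set

$$T=H(\tau^{-2}),\qquad \Lambda(M)=T+\Big(\log^*M-\log^*\tfrac d{1-\tau}\Big)_+ .$$

**Theorem 2.** *If $1/d\le\tau<1$ and $0<\varepsilon\le1/16$, then each of $D_2(\varepsilon)$, $D(\varepsilon)$ and $D_b(\varepsilon)$ equals $\Lambda(\varepsilon^{-d})+O(1)$.*

For fixed $d$, crossing the threshold thus changes the $L^2$ depth from at least a power of $1/\varepsilon$ to an iterated logarithm. Bounding the weight norms changes the answer by at most a constant.

To evaluate $T$, call a list of $M$ unit vectors a *$k$-system* if it spans at most $M-k$ dimensions. Let $c_k$ be the infimum of $M\mu$ over all $k$-systems, where $\mu$ is the coherence. For $u,c\ge1$, put

$$K(u)=\#\{k\ge1:c_k\le u\},\qquad \Phi(c)=c\int_c^\infty\frac{du}{K(u)}.$$

**Theorem 3.** *For $1/d\le\tau<1$,*

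$$\frac1{d\tau^2}-1\le T\le\frac{442}{d\tau^2}.$$

*Along any sequence of such pairs with $d\tau^2\to0$,*

$$T=\frac{\Phi(d\tau)+o(1)}{d\tau^2}.$$

*The function $\Phi$ is finite and continuous. It satisfies $\Phi\ge1$, $\Phi(1)>1.12$, and $\Phi(c)\to1$ as $c\to\infty$.*

For fixed $\varepsilon\le1/16$ and $d\to\infty$, these theorems give the following regimes.

| Constraint | Required depth $D(\varepsilon)$ |
|---|---|
| $\tau<1/d$ | $\infty$ |
| $\tau=c/d$, with $c\ge1$ fixed | $(\Phi(c)/c^2+o(1))\,d$ |
| $1/d\ll\tau\ll1/\sqrt d$ | $(1+o(1))/(d\tau^2)$ |
| $\tau\ge c/\sqrt d$, with $c>0$ fixed | bounded |

For fixed $d$ and $\tau$, we can also describe the error at each large depth, with no additive slack in the number of layers.

**Theorem 4.** *Fix $d$ and $\tau\in[1/d,1)$, and let $E_L=\sup_{g\in\mathcal G}\inf_{f\in\mathcal F_L}\|f-g\|_\infty$. As $L\to\infty$,*

$$\ln(1/E_L)=\Theta_{d,\tau}(n_{L-1}).$$

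### 4.3. Simulating Unconstrained Networks

**Theorem 5.** *Let $1/d\le\tau<1$ and $m\ge d$. Every unconstrained network with activation $h$ and $L_0\ge1$ hidden layers of width at most $m$ is a uniform limit on $\mathbb B$ of AC-NNs with*

$$\text{depth at most }L_0+\Lambda(m)+O(1),\qquad\text{width at most }m+O(\tau^{-2}\ln m).$$

*For the ReLU, the representation is exact on $\mathbb B$. Conversely, if $m\ge d^{25}$ and the uniform closure of $\mathcal F_L$ contains all one-hidden-layer networks of width $m$, then $L\ge\Lambda(m)-O(1)$.*

The depth overhead is paid once, at the input, and does not depend on $L_0$. The proof also shows how to avoid it: append $O(\tau^{-2}\ln m)$ constant coordinates to the input.

## 5. Conclusions

For the fully connected networks studied here, the depth required under angular constraints is governed by the iteration $n\mapsto N(n)$. It is stationary below $\tau=1/d$. Otherwise it passes through a slow stage of $O(1/(d\tau^2))$ layers and then grows as a tower.

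These results concern representation and make no claim about training. The bounded networks in Theorem 2 are very wide, and $\Phi$ is expressed through packing constants that we do not evaluate individually. Convolutions and skip connections change the architecture and need a separate analysis.

## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- Ball, K. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Bukh, B. and Cox, C. Nearly orthogonal vectors and small antipodal spherical codes. *Israel J. Math.*, 2020.
- DeVore, R. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
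- Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- Johnson, J. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
- Karpinski, M. and Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- Kidger, P. and Lyons, T. Universal approximation with deep narrow networks. *COLT*, 2020.
- Murdock, C., Cazenavette, G. and Lucey, S. Reframing neural networks: Deep structure in overcomplete representations. arXiv:2103.05804, 2021.
- Nguyen, Q., Mukkamala, M. and Hein, M. Neural networks should be wide enough to learn disconnected decision regions. *ICML*, 2018.
- Paley, R. On orthogonal matrices. *J. Math. and Phys.*, 1933.
- Ren, J. and Lim, L.-H. Manifold-weighted neural networks. arXiv:2612.07950, 2026.
- Vardi, G., Yehudai, G. and Shamir, O. Width is less important than depth in ReLU neural networks. *COLT*, 2022.
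- Welch, L. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- Wocjan, P. and Beth, T. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 2005.
- Xie, P., Deng, Y. and Xing, E. On the generalization error bounds of neural networks under diversity-inducing mutual angular regularization. arXiv:1511.07110, 2015.
- Xie, P., Deng, Y., Zhou, Y., Kumar, A., Yu, Y., Zou, J. and Xing, E. Learning latent space models with angular constraints. *ICML*, 2017.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

---

# Supplement

We repeatedly use that replacing $M\ge2$ by $cM^a$ or $\exp(C\ln^2M)$, for fixed positive constants, changes $\log^*M$ by $O(1)$.

## A. Growth of the Widths

### A.1. Packing estimates

Write $X(n)=N(n)-n$. Adding an orthogonal vector in a new dimension shows that $X$ is nondecreasing. The regular simplex gives $X(n)\ge1$ when $n\tau\ge1$. Hence $n_l\ge d+l$ when $\tau\ge1/d$.

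We need three standard estimates:

$$\frac1n-\frac1{N(n)}\le\tau^2,\tag{2}$$

$$\tfrac12e^{\tau^2n/2}\le N(n)\le\Big(\frac3{1-\tau}\Big)^n,\tag{3}$$

$$N(q^2)\ge q^4\quad\text{for primes }q\ge3/\tau.\tag{4}$$

Inequality (2) is the Welch bound. It follows from $N^2/n\le\|G\|_F^2\le N+N^2\tau^2$ for the Gram matrix $G$.

For (3), the double caps around a maximal system cover the sphere, and a cap $\{v:v\cdot w\ge\tau\}$ has normalized measure at most $e^{-n\tau^2/2}$ (Ball, 1997, Lemma 2.2). The upper bound is the volume bound for points at mutual distance at least $\sqrt{2(1-\tau)}$.

For (4), take the normalized indicator vectors of the graphs of polynomials of degree at most three over $\mathbb F_q$. Two such graphs share at most three points.

**Lemma 3.**

*(a) We have $c_k\ge\sqrt k$. If $X(n)\ge k$, then $(n+k)\tau\ge c_k$.*

*(b) If a $k$-system has size $M$ and coherence $\mu$, and $n\tau\ge M\mu+M\tau$, then $X(n)\ge k$.*

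*(c) For each odd prime $q$ and integer $2\le r\le q$, there is a $q^2$-system with $M=rq^2$ and $M\mu\le\frac r{r-1}(\sqrt q+1)^2$.*

*Proof.* (a) If $G$ is the Gram matrix of a $k$-system, then $G-I$ has at least $k$ eigenvalues equal to $-1$. Thus $k\le\|G-I\|_F^2\le M^2\mu^2$. The second claim follows from the definition of $c_k$.

(b) Let $t=\lceil\mu/\tau\rceil$ and let $J_t$ be the all-ones matrix. The matrix $I+(G-I)\otimes J_t/t$ has unit diagonal and off-diagonal entries of size at most $\tau$. Its eigenvalues are those of $G$, together with ones. It is therefore a Gram matrix of rank at most $Mt-k$, which gives $X(Mt-k)\ge k$. Since $Mt\le n$, monotonicity finishes the proof.

(c) Let $\chi$ be the quadratic character of $\mathbb F_q$, and let $S_{ab}=\chi(a-b)$. Then $SS^\top=qI-J_q$ and $SJ_q=0$. So $F=(S+J_q/\sqrt q)/\sqrt q$ is orthogonal, with entries of size at most $(\sqrt q+1)/q$.

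Choose $r$ parallel classes of lines in $\mathbb F_q^2$. On each line place each row of $F$, extended by zero. Every class gives an orthonormal basis of $\mathbb R^{q^2}$. Lines from different classes meet once, so the union has coherence at most $(\sqrt q+1)^2/q^2$.

The Gram matrix $G_0$ of the union has eigenvalue $r$ with multiplicity $q^2$, and its other eigenvalues vanish. Hence $(rI-G_0)/(r-1)$ is the Gram matrix of the required system. $\square$

**Lemma 4.** *Let $\Delta(n)=1/n-1/N(n)$.*

*(a) If $\tau^{-1}\le n\le\tau^{-2}$, then $X(n)\ge(n\tau)^2/441$ and $\Delta(n)\ge\tau^2/442$.*

*(b) For each $\delta>0$ there is $U$, depending only on $\delta$, such that $\Delta(n)\ge(1-\delta)\tau^2$ whenever $U/\tau\le n\le1/(U\tau^2)$.*

*Proof.* Put $u=n\tau$. A bound $X(n)\ge au^2$ implies

$$\Delta(n)\ge\frac{a\tau^2}{1+an\tau^2}.\tag{5}$$

(a) If $u<21$, use $X(n)\ge1$. Otherwise Bertrand's postulate gives an odd prime $q\in[u/14,u/7]$. Take $r=2$ in Lemma 3(c). Then $M\mu\le5q$, and $M\tau\le2q$ because $q\tau\le n\tau^2\le1$. Lemma 3(b) gives $X(n)\ge q^2\ge u^2/196$. Now apply (5) with $a=1/441$.

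(b) Fix $r>3$ and let $q$ be the largest prime at most $(1-2/r)u$. For large $U$, the prime number theorem gives $q\ge\max\{r,(1-3/r)u\}$. The system of Lemma 3(c) satisfies

$$M\mu+M\tau\le\Big(\frac{r-2}{r-1}(1+q^{-1/2})^2+\frac rU\Big)u\le u$$

once $U$ is large. Thus (5) holds with $a=(1-3/r)^2$. Choose $r$ large and then $U$ large. $\square$

### A.2. Proof of Theorem 3

The $c_k$ are nondecreasing. Lemma 3(a) and simplices give $c_1=1$. Lemma 3(c), with $r=q$ the least odd prime above $\sqrt k$, gives $c_k\sim\sqrt k$. Hence $1\le K(u)\le\lfloor u^2\rfloor$ and $K(u)\sim u^2$. The properties of $\Phi$ follow, including

$$\Phi(1)\ge(\sqrt2-1)+\int_{\sqrt2}^\infty u^{-2}\,du>1.12.$$

Summing (2) gives $1/d-T\tau^2\le1/n_T\le\tau^2$, which is the lower bound on $T$. By Lemma 4(a), every step before time $T$ reduces $1/n_l$ by at least $\tau^2/442$. Therefore

$$T\le l+\frac{442}{n_l\tau^2}\qquad(l\ge0),\tag{6}$$

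and $l=0$ gives the upper bound.

Now let $d\tau^2\to0$, so that also $\tau\to0$. By passing to subsequences, we may assume $d\tau\to c\in[1,\infty]$.

**Case 1: $c=\infty$.** Fix $\delta\in(0,1)$ and take $U$ from Lemma 4(b). Eventually $d\ge U/\tau$. The width then exceeds $1/(U\tau^2)$ after at most $1/((1-\delta)d\tau^2)$ steps. By (6), at most $442U$ steps remain. Together with the lower bound, this gives $d\tau^2T\to1$.

**Case 2: $c<\infty$.** Fix $U>c$ and $\delta\in(0,1)$. For small $\tau$ and $1\le n\tau\le U$, inequality (2) and the simplex give $1\le X(n)\le2U^2$.

Suppose in addition that $u=n\tau$ has distance at least $\delta$ from every $c_j$. We claim that $X(n)=k$, where $k=K(u)\le U^2$, for all sufficiently small $\tau$. For each of the finitely many possible $k$, fix a $k$-system with $M\mu\le c_k+\delta/2$. Lemma 3(b) then gives $X(n)\ge k$. On the other hand, $X(n)\ge k+1$ would imply $u+(k+1)\tau\ge c_{k+1}\ge u+\delta$, which fails for small $\tau$.

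The sequence $u_l=n_l\tau$ has increments $\tau X(n_l)$. It spends at most $2\delta/\tau+1$ steps within $\delta$ of each of the at most $(U+1)^2$ relevant $c_j$. It crosses each remaining interval $I$, on which $K$ is constant, in $|I|/(\tau K)+O_U(1)$ steps. Letting $\tau\to0$ and then $\delta\to0$, we get

$$\tau H(U/\tau)\to\int_c^U\frac{du}{K(u)}.$$

By (6), eventually $0\le\tau T-\tau H(U/\tau)\le442/U$. Letting $U\to\infty$ gives $d\tau^2T\to\Phi(c)$. $\square$

### A.3. The tower stage

**Lemma 5.** *Let $1/d\le\tau<1$. Then $H(M)\le\Lambda(M)+O(1)$ for $M\ge1$, and $H(M)\ge\Lambda(M)-O(1)$ for $M\ge d^2$.*

*Proof.* Put $s=d/(1-\tau)$.

*Upper bound.* For $l\ge T$ we have $X(n_l)\ge\tau^{-2}/1764$. If $\tau\le1/2$, this follows from Lemma 4(a) at $\lfloor\tau^{-2}\rfloor$ and monotonicity. If $\tau>1/2$, it follows from $X(n_l)\ge1$.

After $T+O(1)$ steps the width is therefore at least $36\tau^{-2}$. By (4), with a prime in $[3/\tau,6/\tau]$, the next width is at least $81\tau^{-4}$. From then on, (3) gives

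$$n_{l+1}\ge\tfrac12e^{4.5\sqrt{n_l}}\ge e^{2\sqrt{n_l}},$$

so $\log^*\sqrt{n_l}$ increases by at least one per step.

Its starting value is at least $\log^*s-O(1)$. Indeed, $n_1\ge d$ and $n_1\ge N(2)\ge\lfloor\pi/\arccos\tau\rfloor\ge(1-\tau)^{-1/2}$, so $n_1^3\ge s$. The upper bound follows.

*Lower bound.* Since $M\ge d^2\ge\tau^{-2}$, we have $H(M)\ge T$. Let $l_0=\max\{T-1,0\}$, so that $n_{l_0}\le d^2$. Put $y_l=\max\{n_l,3s\}$ and $v_l=3y_l^2$. By (3), $y_{l+1}\le e^{y_l^2}$, and hence $v_{l+1}\le e^{v_l}$. As $v_{l_0}\le27s^4$,

$$\log^*M\le\log^*(27s^4)+H(M)-l_0 .$$

Together with $H(M)\ge T$, this proves the claim. $\square$

## B. Capacity Bounds

Consider a fixed feedforward architecture with $p$ parameters, at most $p$ units and a thresholded output. Its VC dimension is $O(p^4)$. For the sigmoid, this is due to Karpinski & Macintyre (1997); see Anthony & Bartlett (1999, Theorem 8.13). The tanh case is an affine reparametrization. For the ReLU, it follows from the $O(pL\log p)$ bound of Bartlett et al. (2019).

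**Lemma 6.** *Let $V_L$ be the VC dimension of $\{\mathbf 1_{f>0}:f\in\mathcal F_L\}$, for $L\ge1$.*

*(a) $V_L=O(L^4n_L^8)$.*

*(b) If $\varepsilon\le1/16$ and $L\ge D_2(\varepsilon)$, then $V_L\ge\varepsilon^{-d/2}/50$.*

*(c) Let $\tau\ge1/d$ and fix $a>0$. If $V_L\ge aM$ and $M\ge ad^{25}$, then $L\ge\Lambda(M)-O_a(1)$.*

*Proof.* (a) Every AC-NN of depth $l\le L$ fits into the unconstrained architecture with widths $n_1,\dots,n_l$. This architecture has at most $4Ln_L^2$ parameters. By Sauer's lemma, a union of $L$ classes of VC dimension at most $V$ has VC dimension $O(V+\log L)$.

(b) A maximal $4\varepsilon$-separated subset of $\mathbb B$ has $p\ge(4\varepsilon)^{-d}\ge\varepsilon^{-d/2}$ points. Every assignment of values $\pm2\varepsilon$ to these points extends to a member of $\mathcal G$. Let $P$ be uniform on the points. An approximation with $L^2(P)$ error at most $\varepsilon$ gets at most $p/4$ signs wrong.

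A Hamming ball of radius $p/4$ contains at most $2^pe^{-p/8}$ patterns, so $\mathcal F_L$ realizes at least $e^{p/8}$ patterns. Sauer's bound $(ep/V_L)^{V_L}$ forces $V_L\ge p/50$.

(c) Since $L\le n_L$, part (a) gives $n_L\ge cM^{1/12}$ with $c=c(a)>0$. This is at least $d^2$ once $d\ge d_0(a)$. For smaller $d$, another $d_0^2$ steps bring the width to at least $d^2$. In both cases,

$$L+d_0^2\ge H\big(\max\{cM^{1/12},d^2\}\big).$$

Now apply Lemma 5. $\square$

## C. Constructions

Below, constant offsets in the output of a layer are absorbed into the next biases.

### C.1. Proof of Lemma 2

Write $H=H(n)$ and $A_0=I$. Suppose that $A_{l-1}$ is injective, with range $E\subseteq\mathbb R^{n_{l-1}}$. Take a largest system of coherence at most $\tau$ in this ambient space. By maximality, every unit vector has absolute inner product greater than $\tau$ with some member.

For $i=1,\dots,d$, choose a unit vector $v_i\in E$ orthogonal to the previously chosen members $w_1,\dots,w_{i-1}$. Then choose a member $w_i$ with $|w_i\cdot v_i|>\tau$.

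The projections of the $w_i$ onto $E$ span volume at least $\tau^d$, and their largest singular value is at most $\sqrt d$. Their smallest singular value is thus at least $\tau^dd^{-d/2}\ge d^{-2d}$.

Add further members to form a matrix $W_l$ with $\min\{n_l,n\}$ rows, and put $A_l=\beta W_lA_{l-1}$. Then $A=A_H$ satisfies $\sigma_{\min}(A)\ge(4d^{2d})^{-H}\ge1/\Gamma$.

Define $y_0=\eta x$ and $y_l=h(t_0\mathbf 1+W_ly_{l-1})-h(t_0)\mathbf 1$. The factor $\eta$ is the gain of the first layer. Since $\|W_l\|\le\sqrt n$, we have $\|W_ly_{l-1}\|\le\eta n^{l/2}$. By (1), the error $e_l=y_l-\eta A_lx$ satisfies

$$\|e_l\|\le\sqrt n\,\|e_{l-1}\|+\eta^2n^l .$$

Induction gives $\|e_H\|\le H\eta^2n^H\le\eta^2\Gamma$. For the ReLU, all preactivations lie in $[0,2]$, so the error vanishes. $\square$

### C.2. A shallow approximation with explicit size

**Lemma 7.** *Let $g\in\mathcal G$ and $0<\varepsilon\le1/16$. Put $Q=(d/\varepsilon)^{C_0d}$, where $C_0$ is a sufficiently large absolute constant. There is an unconstrained network*

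$$f_0(x)=\alpha_0+\sum_{j=1}^m\alpha_jh(v_j\cdot x+b_j)$$

*with $\|f_0-g\|_\infty\le\varepsilon/2$ and $m,|\alpha_j|,\|v_j\|\le Q$ for $j\ge1$.*

*Proof.* We may assume $g(0)=0$. Extend $g$ to a 1-Lipschitz function on $\mathbb R^d$, and clip it between $\pm\min\{1,(2-\|x\|)_+\}$. Its $2\pi$-periodization is 1-Lipschitz, is bounded by one, and agrees with $g$ on $\mathbb B$.

The Fejér kernel of degree $\nu$ has second moment at most $\pi^2/\nu$. For $\nu=\lceil160d/\varepsilon^2\rceil$, the tensor-product Fejér mean is therefore within $\pi\sqrt{d/\nu}\le\varepsilon/4$ of $g$. It is a sum of at most $(2\nu+1)^d$ terms $\psi(\omega\cdot x)$, where $\psi$ is a sinusoid of unit frequency and amplitude at most one, and $\|\omega\|\le\nu\sqrt d$.

Let $S(t)$ be $(t+1)_+-t_+$, $(1+\tanh t)/2$ or the sigmoid, according to $h$. It uses at most two units, and $|S(t)-\mathbf 1_{t\ge0}|\le e^{1-|t|}$. On a grid $\xi_0,\xi_1,\dots$ of spacing $\delta$ covering $[-\nu\sqrt d,\nu\sqrt d]$, the function

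$$\psi(\xi_0)+\sum_{i\ge1}\big(\psi(\xi_i)-\psi(\xi_{i-1})\big)\,S\big((t-\xi_i)/\delta\big)$$

is within $O(\delta)$ of $\psi(t)$ on that interval. Take $\delta$ to be a small constant times $\varepsilon(2\nu+1)^{-d}$. The unit count and all weights are then at most $(d/\varepsilon)^{O(d)}$. $\square$

## D. Proofs of the Approximation Theorems

Put $\gamma=\sqrt{\tau/2}$. We use Lemma 1 with $\mu=\tau/2$, choosing the $u_j$ by (3). In this form it applies to $p$ vectors of norm at most $\gamma R$, in a subspace of codimension $r$, whenever

$$p\le\tfrac12e^{\tau^2r/8}.\tag{7}$$

### D.1. Proof of Theorem 5

Take $r=\lceil C\tau^{-2}\ln m\rceil$. Since $1/\tau\le m$, a large absolute $C$ makes (7) hold for $p=m+r$. Apply Lemma 2 with $n=d+r=O(m^3)$. By Lemma 5, this uses at most $\Lambda(m)+O(1)$ layers.

Pad the target network to width $m$. For each row $v_j$ of its first layer, choose $a_j\in\operatorname{range}A$ with $\eta A^\top a_j=v_j$. Add $r$ vectors $a_j=0$, and steer with $R=O(1/\eta)$. Here and in the next sentence, constants may depend on everything except $\eta$. The resulting layer computes the first target layer and $r$ constant units, with error $O(\eta)$.

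In each later layer, let $E$ be the span of the first $m$ coordinates. Steer the $m$ target rows and $r$ zero vectors. These layers do not depend on $\eta$, and on exact inputs they reproduce the target layers and $r$ constant units. The output thus converges uniformly as $\eta\to0$. For the ReLU there is no error at any step.

For the converse, sums of steep copies of $S$ realize every strict sign pattern on $\lfloor m/2\rfloor$ collinear points, using at most $m$ units. If all these networks lie in the closure of $\mathcal F_L$, then $V_L\ge\lfloor m/2\rfloor$. Lemma 6(c) applies. $\square$

### D.2. Proof of Theorem 2

*Lower bound.* Apply Lemma 6(b) and (c) with $M=\varepsilon^{-d/2}$. Since $M\ge4^d$, it is at least an absolute constant times $d^{25}$. This gives $D_2(\varepsilon)\ge\Lambda(\varepsilon^{-d})-O(1)$.

*Upper bound.* We build a bounded network, using repeated units in place of large weights. Take $f_0$ and $Q$ from Lemma 7, and set

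$$n=\lceil Q^5\rceil,\qquad\Gamma=n^{4dH(n)},\qquad k=\Gamma^{30},\qquad\eta=\frac{Q\Gamma}{\beta\gamma^2\sqrt k}.$$

Since $1/(\beta\gamma^2)\le8d$, we have $\eta\le\Gamma^{-13}$. Start with the stack of Lemma 2.

We add two layers, each steered with $R=1$. Each has at most $Qk\le\Gamma^{31}$ units and uses a subspace of codimension at least $n/2$. Theorem 3 and Lemma 5 give $H(n)\le442d+\log^*n+O(1)$. Hence

$$\ln\Gamma^{31}=O(d^2\ln^2n),\qquad\text{whereas}\qquad\frac{\tau^2n}{16}\ge\frac{d^2n^{1/5}}{16}.$$

Enlarging $C_0$ if necessary makes (7) hold for both layers.

*First added layer.* Choose $a_i\in\operatorname{range}A$ with $A^\top a_i=\gamma e_i/\Gamma$, where $e_i$ is the $i$-th coordinate vector. Then $\|a_i\|\le\gamma$. Steer $k$ copies of each $a_i$, and center the preactivations at $t_0$.

Each copy has preactivation within $\eta^2\Gamma$ of $t_0+\eta\gamma x_i/\Gamma$. By (1), its output is within $2\eta^2\Gamma$ of $h(t_0)+Qx_i/(\gamma\sqrt k)$. Let $\Pi:\mathbb R^d\to\mathbb R^{dk}$ be the isometry that repeats each $x_i/\sqrt k$ exactly $k$ times. The output of the layer is

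$$h(t_0)\mathbf 1+(Q/\gamma)\Pi x+\zeta,\qquad\|\zeta\|\le2\eta^2\Gamma\sqrt{dk}\le\Gamma^{-9}.$$

*Second added layer.* With $E=\operatorname{range}\Pi$, steer $k$ copies of each vector $(\gamma/Q)\Pi v_j$. These have norm at most $\gamma$. With suitable biases, each copy has preactivation within $\Gamma^{-9}$ of $v_j\cdot x+b_j$.

Give each copy the output weight $\alpha_j/k$. The output vector has norm at most $\sqrt{Q^3/k}\le1$. The network differs from $f_0$ by at most $Q^2\Gamma^{-9}\le\varepsilon/2$.

The depth is $H(n)+2$. Since $\ln n=O(\ln^2(\varepsilon^{-d}))$, Lemma 5 bounds it by $\Lambda(\varepsilon^{-d})+O(1)$. $\square$

### D.3. Proof of Theorem 4

Apply Lemma 2 with $n=n_{L-1}$, for which $H(n)=L-1$. Steer one further layer as in D.1. The closure of $\mathcal F_L$ then contains every one-hidden-layer network of width at most $\frac12e^{\tau^2(n_{L-1}-d)/8}$. By Lemma 7, $E_L\le e^{-cn_{L-1}}$ for large $L$, with $c=c(d,\tau)>0$.

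Conversely, for every $\varepsilon\in(E_L,1/16]$, Lemma 6(a) and (b) give $\varepsilon^{-d/2}=O(n_L^{12})$. By (3), $\ln n_L\le n_{L-1}\ln\frac3{1-\tau}$. Thus $\ln(1/E_L)=O_{d,\tau}(n_{L-1})$. $\square$

### D.4. Proof of Theorem 1

If $\tau\ge1/d$, density follows from Theorem 2, by rescaling the output and using the density of Lipschitz functions in $C(\mathbb B)$.

Let $\tau<1/d$. Any list of at most $d+1$ unit vectors with coherence at most $\tau$ has a strictly diagonally dominant Gram matrix, and is therefore linearly independent. So a layer with $n\le d$ inputs has at most $n$ units, and their directions are independent. By induction this holds for every layer, and $n_l=d$ for all $l$. Lemma 6(a) and (b) now give the bound on $D_2$.

Suppose first that all gains are positive and the activation is continuous and strictly increasing. Every layer is then an open map, so $f$ is open or constant. In either case,

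$$\min_{\|x\|=1}f(x)\le f(0).$$

This inequality survives uniform limits on $\mathbb B$. It therefore also holds with zero gains, and for the ReLU as a limit of leaky ReLUs. If $f$ is uniformly within $e$ of $\|x\|_2$, the inequality gives $1-e\le e$, so $e\ge1/2$. $\square$
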